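# Global Minimization of Sums of Smooth Pseudoconvex Functions and a Convex Function by a Neural Network with Nearly Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

We study the global minimization of $f_1+\dots+f_k+g$ for fixed $k$. Here $g$ is a known closed convex function whose domain lies in a ball of radius $R$. Each $f_i$ is pseudoconvex on $\mathbb R^n$, and its gradient is $L$-Lipschitz and bounded by $LR$ on that ball. Such a sum can have nonglobal local minimizers. Running a discrete-time recurrent network at suitably chosen thresholds, we find an $\varepsilon$-global minimizer with $(LR^2/\varepsilon)^k$ queries to the values and gradients of the individual $f_i$, up to logarithmic factors and in every dimension. In high dimension this is optimal up to logarithmic factors, even among randomized algorithms. When $k\ge2$ and $g$ is the indicator of a convex set, the optimal exponent is $k-1/2$.

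## 1. Introduction

Process design often requires balancing several fitted quality indexes against a convex cost. From the hot-pressing of medium density fibreboard, Li, Liu, and Zhu [1] derived two such problems. One minimizes a pseudoconvex function plus a nonsmooth convex function, and the other minimizes a weighted sum of pseudoconvex functions. Both have the form

$$\min_x\ F(x):=\sum_{i=1}^k f_i(x)+g(x),\tag{1}$$

with the constraints included in $g$. The aim of [1] was a recurrent network that reaches a global minimizer. Its proof treats the sum as pseudoconvex, which the sum need not be, and its network can stop at a nonglobal minimizer (Example 4). This leaves the question of what it really costs to solve (1) globally.

For one pseudoconvex objective, globally convergent networks are given in [2, 3]. Normalized gradient descent needs $O(\varepsilon^{-2})$ steps in the Lipschitz case [4] and $O(\varepsilon^{-1})$ in the smooth unconstrained case [5]. For sums, the incremental method of [6] converges when the terms have a common minimizer, which excludes any tradeoff. Without that assumption, the usual approach is to search over the values of the terms, as for sums of ratios [7] and low-rank objectives [8]. Combining such a grid with [4] suggests about $\varepsilon^{-k-2}$ queries. We know of no earlier matching bounds for (1).

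We determine the exponent for every $k$. Put $\kappa=LR^2/\varepsilon$. Under assumptions (A1) and (A2) of Section 3, the worst-case number of queries over all dimensions is as follows, up to powers of $\log\kappa$.

| Convex term $g$ | Number of terms | Queries |
|---|---|---|
| arbitrary | $k\ge1$ | $\kappa^{k}$ |
| indicator of a convex set | $k\ge2$ | $\kappa^{k-1/2}$ |

In particular, a smooth pseudoconvex function plus an arbitrary convex function can be minimized globally at essentially the rate that [5] gives for the pseudoconvex function alone.

Several tools are borrowed. The network uses linear coupling [9] with a bisection search [10] on a Moreau envelope, as Martínez-Rubio [11] does for quasar-convex functions. We also use sup-convolution [12] and prox-linear steps [13]. The lower bound contains smoothed Nemirovski functions [14, 15] with random directions [16]. The main new steps are a reduction to about $\kappa^{k-1/2}$ threshold vectors and a smooth construction in which that many candidate minimizers must be examined separately.

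Section 2 collects preliminaries, and Section 3 states the model. Section 4 presents the network and proves both bounds. Section 5 returns to the models of [1].

*Notations.* $B_r$ is the closed Euclidean ball of radius $r$ about $0$, and $t_+=\max\{t,0\}$. The indicator $\iota_X$ is $0$ on $X$ and $+\infty$ elsewhere. Constants in $O(\cdot)$, and those denoted by $C$, depend only on $k$.

## 2. Preliminaries

### 2.1. Pseudoconvex Function

**Definition 1** (see [17]). A differentiable $f:\mathbb R^n\to\mathbb R$ is *pseudoconvex* if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$.

Such a function is quasiconvex [17], so

$$f(y)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\le0.\tag{2}$$

**Lemma 2.** *Let $f$ be pseudoconvex with $1$-Lipschitz gradient, and let $\varphi(c)=\max_v\{f(c+v)-\|v\|^2\}$.*

*(i) $\varphi$ is pseudoconvex with $2$-Lipschitz gradient.*

*(ii) $f(x)\le\varphi(c)+\|x-c\|^2$ for all $x,c$. For $c=x-\frac12\nabla f(x)$, equality holds and $\nabla\varphi(c)=\nabla f(x)$.*

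*(iii) Given $c$ and $\zeta>0$, one can find $c'$ with $\|c'-c\|\le\zeta$, together with the exact $\varphi(c')$ and $\nabla\varphi(c')$, from $O(\log(2+\|\nabla f(c)\|/\zeta))$ evaluations of $f$ and $\nabla f$.*

*Proof.* The maximand is strongly concave. At its maximizer $v$, the point $x=c+v$ is the fixed point of the $\frac12$-contraction $x\mapsto c+\frac12\nabla f(x)$. Hence $x$ is $2$-Lipschitz in $c$, and Danskin's theorem gives $\nabla\varphi(c)=\nabla f(x)$. If $\langle\nabla\varphi(c),u-c\rangle\ge0$, then

$$\varphi(u)\ge f(u+v)-\|v\|^2\ge f(c+v)-\|v\|^2=\varphi(c).$$

This proves (i) and (ii). For (iii), iterate the contraction from $x_0=c$ and apply (ii) to $c'=x_j-\frac12\nabla f(x_j)=c+x_j-x_{j+1}$. □

### 2.2. Smoothing Approximation

Fix an even $C^\infty$ probability density $\varrho$, supported in $[-1,1]$, with $\varrho\ge\frac12$ on $[-\frac12,\frac12]$. As in [18], let $P=(\cdot)_+*\varrho$. Then $P$ is convex and nondecreasing, and $P(t)\ge t_+$, with equality for $|t|\ge1$. The function $\chi=1-P'$ decreases from $1$ to $0$ on $[-1,1]$, and $\chi'\le-\frac12$ on $[-\frac12,\frac12]$.

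For $\mu>0$ and a finite vector $\ell$, define

$$\operatorname{smax}(\ell)=\mathbb E\max_w\Big\{\langle w,\ell+\mu Z\rangle+\frac\mu2(1-\|w\|^2)\Big\},$$

where $w$ ranges over probability vectors and $Z$ has independent entries of density $\varrho$.

**Lemma 3.** *The function $\operatorname{smax}$ is convex and $C^\infty$. It is at least $\max\ell$, with equality when $\ell$ has one entry. Its gradient is a probability vector, and its Hessian has norm at most $1/\mu$. Deleting entries smaller than $\max\ell-3\mu$ does not change its value.*

*Proof.* The inner maximum is convex in $\ell$. Its gradient is the maximizing $w$, the projection of $\ell/\mu+Z$ onto the simplex. This projection vanishes at entries lying more than $1$ below the largest entry. Convolution gives smoothness, and taking $w$ to be a vertex gives the lower bound. □

### 2.3. Proximal Operator

Let $\Psi$ be proper and lower semicontinuous, with $\Psi+\frac M4\|\cdot\|^2$ convex. Its Moreau envelope is

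$$E(y)=\min_u\Big\{\Psi(u)+\frac M2\|u-y\|^2\Big\},\tag{3}$$

and we denote the unique minimizer by $\hat y$. Then $\nabla E(y)=M(y-\hat y)\in\partial\Psi(\hat y)$; see [13, 19]. This gradient is $M$-Lipschitz, because both functions $\frac M2\|\cdot\|^2\pm E$ are convex.

## 3. Optimization Problems

### 3.1. A Nonglobal Equilibrium

**Example 4.** In problem (24) of [1], take $\Omega=[1,5]$, $\Theta(x)=-5e^{-(x-5)^2}$, $\gamma=1$, $\sigma=0$, and no further constraints. Then $\Theta$ is pseudoconvex. For every smoothing parameter in $(0,1]$, the smoothed objective has derivative $1-40e^{-16}>0$ at $x=1$. So $x(t)\equiv1$ solves network (34) of [1], although $F(1)>0=F(5)$. Thus Theorem 10 of [1] needs an additional hypothesis.

### 3.2. General Model

We consider (1) under the following assumptions.

**(A1)** Each $f_i$ is pseudoconvex on $\mathbb R^n$, $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i\|\le LR$ on $B_R$.

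**(A2)** $g$ is proper, lower semicontinuous, and convex, with domain in $B_R$.

The last condition in (A1) can always be met by increasing $L$. A *query* at $x\in\mathbb R^n$ returns all $f_i(x)$ and $\nabla f_i(x)$. The algorithm knows $L$, $R$, and $g$, and only queries are counted. It must return $x$ with $F(x)\le F^*+\varepsilon$, where $F^*=\min F$. By scaling, we take $L=R=1$ and $\varepsilon\le\frac12$ in all proofs.

Let $\varphi_i$ be obtained from $f_i$ by Lemma 2. For $c=(c_1,\dots,c_k)\in\mathbb R^{kn}$, put

$$G(c)=\min_x\Big\{g(x)+\sum_i\|x-c_i\|^2\Big\},$$

with minimizer $x(c)$. By Section 2.3, the convex function $G$ has a $2$-Lipschitz gradient. Lemma 2 gives

$$F(x(c))\le G(c)+\sum_i\varphi_i(c_i).\tag{4}$$

If $x^*$ minimizes $F$, the right side of (4) attains its minimum $F^*$ at $c_i^*=x^*-\frac12\nabla f_i(x^*)$. Writing $m_i^*=\varphi_i(c_i^*)$ and $p_i=\nabla\varphi_i(c_i^*)$, we have

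$$F^*=G(c^*)+\sum_im_i^*,\qquad\nabla_iG(c^*)=-p_i,\qquad\|p_i\|\le1,\qquad\|c_i^*\|\le\tfrac32.\tag{5}$$

## 4. Main Results

### 4.1. Proposed Neural Network

One run of the network receives a state $c$, thresholds $m_i\ge\varphi_i(c_i)$, and parameters $\delta>0$ and $\eta\in(0,1]$. Define the penalty function

$$\Psi(u)=\frac1\delta\big(G(u)-G(c)+\delta\big)_++\frac1\eta\sum_i\big(\varphi_i(u_i)-m_i\big)_+.$$

Then $\Psi\ge0$, $\Psi(c)=1$, and $\Psi+\|\cdot\|^2/\eta$ is convex. Let $E$ be its envelope (3) with $M=28/\eta$. Starting from $w_0=c$ and $z_0=0$, the network performs $T=\lceil(9k+5)\sqrt M\,\rceil$ steps

$$y_t=w_t+\theta_t(z_t-w_t),\qquad w_{t+1}\approx\hat y_t,\qquad z_{t+1}=z_t+\sqrt M\,(w_{t+1}-y_t).\tag{6}$$

For a tolerance $\zeta>0$, the activation $w_{t+1}$ and the gate $\theta_t\in[0,1]$ must satisfy

$$\|w_{t+1}-\hat y_t\|\le\zeta,\qquad\Psi(w_{t+1})+\frac M2\|w_{t+1}-y_t\|^2\le E(y_t)+\zeta,\tag{7}$$

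$$E(y_t)\le E(w_t)+\zeta,\qquad\langle\nabla E(y_t),y_t-z_t\rangle\le\tfrac14.\tag{8}$$

The output $c^+$ is a point among $w_0,\dots,w_T$ with the least value of $G$.

### 4.2. Theoretical Analysis

Call a quantity *moderate* if it is at most $C\varepsilon^{-C}$.

**Lemma 5.** *If $\|c\|$, $\|w_t\|$, $\|z_t\|$, $1/\eta$, and $1/\zeta$ are moderate, a step satisfying (7) and (8) takes $O(\log^3(1/\varepsilon))$ queries.*

*Proof.* Fix $y$ of moderate norm. Let $\Psi_v$ be $\Psi$ with each $\varphi_i$ replaced by its linearization at $v_i$. It is convex, and $|\Psi_v(u)-\Psi(u)|\le\|u-v\|^2/\eta$. Let $v^+$ minimize $\Psi_v+\frac M2\|\cdot-y\|^2$. Strong convexity gives

$$\begin{aligned}0&\le\Psi(v^+)+\tfrac M2\|v^+-y\|^2-E(y)\\&\le\eta^{-1}\big(\|v^+-v\|^2+\|\hat y-v\|^2-14\|v^+-\hat y\|^2\big)\\&\le\eta^{-1}\big(3\|v-\hat y\|^2-12\|v^+-\hat y\|^2\big).\end{aligned}$$

So the distance to $\hat y$ is halved, and the optimal value of the model is within $O(\|v-\hat y\|^2/\eta)$ of $E(y)$. The initial distance $\|y-\hat y\|$ is moderate, since $E(y)\le1+\frac M2\|y-c\|^2$.

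Iterate from $y$, linearizing each time at a nearby point supplied by Lemma 2(iii). With $O(\log^2(1/\varepsilon))$ queries we obtain (7), and we obtain $E(y)$ to any accuracy with moderate reciprocal.

For the gate, let $\psi(\theta)=E(w_t+\theta(z_t-w_t))$. Take a uniform grid of $[0,1]$ whose mesh $\gamma$ satisfies $\gamma M\|z_t-w_t\|^2\le\frac14$, with $1/\gamma$ moderate. Use estimates $\tilde\psi$ of accuracy $\frac12\min\{\zeta,\gamma/8\}$.

If $\tilde\psi(1)\le\tilde\psi(0)$, take $\theta_t=1$. Otherwise, $O(\log(1/\varepsilon))$ bisections find a grid point $\theta_t$ with $\tilde\psi(\theta_t)\le\tilde\psi(0)<\tilde\psi(\theta_t+\gamma)$. Then $\psi(\theta_t)\le\psi(0)+\zeta$, and

$$\psi'(\theta_t)\ge-\tfrac18-\tfrac12\gamma M\|z_t-w_t\|^2\ge-\tfrac14.$$

Since $\langle\nabla E(y_t),y_t-z_t\rangle=-(1-\theta_t)\psi'(\theta_t)$, (8) follows. □

**Lemma 6.** *Let $\|c\|$, $1/\delta$, and $1/\eta$ be moderate. For a suitable $\zeta$ with moderate reciprocal, the output satisfies $\varphi_i(c_i^+)\le m_i+2\eta$ and*

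$$G(c^+)\le\max\{G(c)-\delta/2,\ G(u)+2\delta\}$$

*for every $u\in B_3^k$ with $\varphi_i(u_i)\le m_i$ for all $i$.*

*Proof.* Put $d_t=M(y_t-w_{t+1})$ and take $2T\zeta\le1$. By (7) and (8),

$$0\le E(w_{t+1})\le\Psi(w_{t+1})\le E(w_t)+2\zeta-\|d_t\|^2/(2M).$$

As $E(w_0)\le1$, we get $\Psi(w_t)\le2$ and $\sum_t\|d_t\|^2\le4M$. The first bound proves the claim on $\varphi_i$. The second shows that all states have norm at most $\|c\|+2T$. Expanding $\|z_{t+1}-u\|^2$ and summing gives

$$\sum_{t<T}\langle d_t,z_t-u\rangle\le\tfrac12\sqrt M\,(9k+4)<T/2.\tag{9}$$

Since $G(c^+)\le G(c)$, we may assume $G(u)\le G(c)-2\delta$. Suppose that $G(\hat y_t)>G(c)-\delta$ for every $t$. Then the $i$th block of $\nabla E(y_t)\in\partial\Psi(\hat y_t)$ is

$$\delta^{-1}\nabla_iG(\hat y_t)+\vartheta_i\nabla\varphi_i(\hat y_{t,i}),$$

where $\vartheta_i\ge0$, and $\vartheta_i>0$ only if $\varphi_i(\hat y_{t,i})\ge m_i$. By (2) and the convexity of $G$,

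$$\langle\nabla E(y_t),y_t-u\rangle\ge\langle\nabla E(y_t),\hat y_t-u\rangle\ge\frac{G(\hat y_t)-G(u)}\delta\ge1.$$

With (7) and (8), this gives $\langle d_t,z_t-u\rangle\ge\frac34-M\zeta\|z_t-u\|\ge\frac12$ for small $\zeta$, contradicting (9).

Hence $G(\hat y_t)\le G(c)-\delta$ for some $t$, and $G(w_{t+1})\le G(c)-\delta/2$ for small $\zeta$. The states, and the gradients of $G$ near them, have moderate norm. So a moderate $1/\zeta$ meets all the requirements. □

The initial state comes from the normalized gradient argument of [4, 5].

**Lemma 7.** *With $O(\varepsilon^{-1}\log(1/\varepsilon))$ queries one finds $c_i^0\in B_3$ such that $m_i^0:=\varphi_i(c_i^0)\le m_i^*+\varepsilon$.*

*Proof.* Let $\rho=\sqrt\varepsilon/2$ and $u=c_i^*-\rho p_i/\|p_i\|\in B_2$, with $u=c_i^*$ if $p_i=0$. Smoothness gives $\varphi_i\le m_i^*+\varepsilon$ on $u+B_\rho$.

Start from $v=0$. At each step, evaluate $\varphi_i$ at a point $v'$ within $\rho/2$ of $v$. If its gradient vanishes, $v'$ is a global minimizer. Otherwise, let $e$ be the normalized gradient and replace $v$ by the projection of $v-\rho e/2$ onto $B_2$.

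Whenever $\varphi_i(v')>m_i^*+\varepsilon$, applying (2) to $u+\rho e$ gives $\langle e,v-u\rangle\ge\rho/2$. Then $\|v-u\|^2$ decreases by at least $\varepsilon/16$. Therefore the best $v'$ of the first $\lfloor64/\varepsilon\rfloor+1$ steps suffices. □

**Proposition 8.** *Given thresholds $m_i\ge m_i^0$, one finds with $O(\varepsilon^{-1/2}\log^5(1/\varepsilon))$ queries a point $c=c(m)$ such that $\|c\|=O(1)$, $\varphi_i(c_i)\le m_i+\varepsilon$, and*

$$G(c)\le\min\{G(u):u\in B_3^k,\ \varphi_i(u_i)\le m_i\text{ for all }i\}+\varepsilon^2.$$

*Proof.* Let $\Delta_j=16k(4/5)^j$, let $S$ be the first index with $\Delta_S\le\varepsilon^2$, and let $\eta=\varepsilon/(2S)$. Starting from $c^0$, perform $S$ successive runs. Run $j=0,\dots,S-1$ uses thresholds $m_i+2j\eta$ and $\delta=\frac25\Delta_j$.

We have $G(c^0)\le\min g+16k$ and $G\ge\min g$. By Lemma 6 and induction, after $j$ runs $G$ exceeds the displayed minimum by at most $\Delta_j$. Since $G$ never increases, every output satisfies $\|c_i-x(c)\|^2\le16k$ and so is bounded. Lemma 5 gives the cost. □

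**Theorem 9.** *Fix $k\ge1$, assume (A1) and (A2), and let $\kappa=LR^2/\varepsilon\ge2$.*

*(i) A deterministic procedure based on network (6) finds $x$ with $F(x)\le F^*+\varepsilon$ using $O(\kappa^k\log^6\kappa)$ queries.*

*(ii) If $k\ge2$ and $g$ is an indicator, $O(\kappa^{k-1/2}\log^6\kappa)$ queries suffice.*

*Proof.* It is enough to reach accuracy $O(\varepsilon)$. By Lemma 7, (5), and smoothness, $m_i^0-\varepsilon\le m_i^*\le m_i^0+25$. For $\gamma\in[\varepsilon,1]$, let $\mathcal G_i(\gamma)$ consist of the points $m_i^0+j\gamma$, $j\ge0$, that are at most $m_i^0+26$. This grid meets $[m_i^*,m_i^*+\gamma]$.

(i) Put $V(m)=\sum_im_i+G(c(m))$. By (4),

$$F^*\le F(x(c(m)))\le V(m)+k\varepsilon.\tag{10}$$

We return $x(c(m))$ for the tested $m$ with the least $V(m)$.

*Step 1: estimating $F^*$.* Let $\widehat F$ be the minimum of $V$ over $\prod_i\mathcal G_i(\sqrt\varepsilon)$. Proposition 8 with $u=c^*$ and (10) give $|\widehat F-F^*|=O(\sqrt\varepsilon)$.

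*Step 2: locating the first threshold.* For each $m'=(m_2,\dots,m_k)\in\prod_{i\ge2}\mathcal G_i(\varepsilon)$, compute

$$\bar c=c(m_1^0+26,m'),\qquad\bar m=\widehat F-\sum_{i\ge2}m_i-G(\bar c).$$

For $k=1$ there is a single, empty $m'$. Call $m'$ *correct* if $m_i^*\le m_i\le m_i^*+\varepsilon$ for all $i\ge2$. Put $r=\|p_1\|$. We claim that for correct $m'$,

$$|m_1^*-\bar m|\le C_0(r+\sqrt\varepsilon),\tag{11}$$

where $C_0$ depends only on $k$. By Proposition 8, convexity, and (5),

$$-\varepsilon^2\le G(c^*)-G(\bar c)\le\sum_i\langle p_i,\bar c_i-c_i^*\rangle.$$

The term $i=1$ is $O(r)$. Each other term is at most $O(\sqrt\varepsilon)$. This is clear if $\|p_i\|\le3\sqrt\varepsilon$. Otherwise, $v=c_i^*+\sqrt\varepsilon\,p_i/\|p_i\|$ satisfies $\varphi_i(v)\ge m_i^*+2\varepsilon\ge\varphi_i(\bar c_i)$. Then (2) and $\|\nabla\varphi_i(v)-p_i\|\le2\sqrt\varepsilon$ give

$$\langle p_i,\bar c_i-c_i^*\rangle\le\sqrt\varepsilon+2\sqrt\varepsilon\,\|\bar c_i-v\|.$$

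Now (11) follows from Step 1 and the first identity in (5).

*Step 3: a geometric grid.* Define $t_0=0$ and

$$t_{j+1}=t_j+\frac{\sqrt\varepsilon\,(t_j+\sqrt\varepsilon)}{C_0+1},$$

stopping when $t_j>2C_0$. There are $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ terms. For every $m'$, test all $m_1=\max\{m_1^0,\bar m\pm t_j\}$. If $m'$ is correct, (11) shows that some tested value satisfies

$$m_1^*\le m_1\le m_1^*+\varepsilon+r\sqrt\varepsilon.$$

If $m_1\le m_1^*+\varepsilon$, let $u=c^*$. Otherwise, write $m_1=m_1^*+\varepsilon+r\theta$ with $0<\theta\le\sqrt\varepsilon$, and obtain $u$ from $c^*$ by adding $\theta p_1/r$ to its first block. Smoothness and (5) then give

$$\varphi_1(u_1)\le m_1^*+r\theta+\theta^2\le m_1,\qquad G(u)\le G(c^*)-r\theta+\theta^2.$$

In both cases $u$ is admissible in Proposition 8, and $V(m)\le F^*+(k+2)\varepsilon$. By (10), the output has error $O(\varepsilon)$.

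The three steps use Proposition 8 a total of $O(\varepsilon^{-k/2}+\varepsilon^{-k+1/2}\log(1/\varepsilon))$ times. Together with Lemma 7, this proves (i).

(ii) Use $\varphi_i=f_i$ and $c^*=(x^*,\dots,x^*)$ instead. Lemmas 5–7, Proposition 8, and the range of $m_i^*$ remain valid, and $G(c^*)=0$. Accept $m$ if $G(c(m))\le\varepsilon^2$. For an accepted $m$ we have $\|x(c)-c_i\|\le\varepsilon$, so $f_i(x(c))\le m_i+3\varepsilon$. Every grid point $m\ge m^*$ is accepted.

For each $m'$ for which the largest $m_1\in\mathcal G_1(\varepsilon)$ is accepted, bisect to find an accepted $m_1$ whose predecessor is rejected or does not exist. For correct $m'$, this gives $m_1\le m_1^*+\varepsilon$. The accepted vector with the least sum therefore yields error at most $4k\varepsilon$. Proposition 8 is used $O(\varepsilon^{-k+1}\log(1/\varepsilon))$ times, and for $k\ge2$ the cost of Lemma 7 is of lower order. □

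### 4.3. Optimality of the Exponents

The notation in this subsection is independent of Sections 4.1 and 4.2. Let $h$ be an integer, large in terms of $k$, and put

$$J=2^h,\qquad\lambda=\frac1{6kJ},\qquad\sigma=\frac1{h^4J}.$$

We write $A\lesssim B$ for $A\le h^CB$. The construction has about $J^{2k-1}$ candidate minimizers. At accuracy about $J^{-2}$, testing each one takes about $J$ queries.

*The convex term.* Let $\mathcal P$ be the set of positive integer vectors $p=(j_1,\dots,j_k;l_1,\dots,l_k)$ with $\sum_ij_i=J-1$ and $l_i\le J$. Its size is $N=\binom{J-2}{k-1}J^k$.

For $1\le j<J$, let $2^\nu$ be the largest power of two dividing $j$, and define the integer intervals $U_j=[j,j+2^\nu)$ and $V_j=[j-2^\nu,j)$. Each $a\in\{0,\dots,J-1\}$ lies in $h$ of the sets $U_j\cup V_j$. The sets $U_j$ with $a\in V_j$ partition $\{a+1,\dots,J-1\}$. Let $r_a\le h$ be their number. Define $\beta(a)\in\mathbb R^{J-1}$ by $\beta(a)_j=1$ if $a\in U_j$, by $\beta(a)_j=4h^{-4}$ if $a\in V_j$, and by $\beta(a)_j=0$ otherwise.

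The variable is $x=((b^i,\alpha^i,\xi^i)_{i\le k},\pi,y)$, where $b^i\in\mathbb R^{J-1}$, $\alpha^i\in\mathbb R^J$, $\xi^i\in\mathbb R$, $\pi\in\mathbb R^{\mathcal P}$, and $y\in\mathbb R^{n'}$. Let $z_p$ have coordinates $b^i=\beta(j_i)$, $\alpha^i=e_{l_i}$, $\xi^i=l_i/J$, and $\pi=e_p$, where the $e$'s are coordinate vectors. Set

$$X=\operatorname{conv}\{z_p:p\in\mathcal P\}\times B_1,\qquad g=\iota_X-\frac{J-1}J-\lambda h^{-2}\sum_i\xi^i.$$

On $X$ we have $\|x\|^2\le k(h+2)+2\le h^2/2-1$.

*The hidden data.* Choose $p^*\in\mathcal P$ and orthonormal vectors $v_{p,t}\in\mathbb R^{n'}$ for $p\in\mathcal P$ and $1\le t<J$. With $\mu=1/(8J)$, let $Q(\pi,y)$ be the $\operatorname{smax}$ of the constant $0$ and the pieces

$$\ell_{p,t}=4\pi_p-1-\frac tJ+3\sqrt J\,\langle v_{p,t},y\rangle\quad(t<J),\qquad\ell_{p,J}=4\pi_p-2\quad(p\ne p^*).$$

The linear part of this family has operator norm at most $7\sqrt J$, and $Q(0)=0$. By Lemma 3,

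$$0\le Q\le5\sqrt J\,\|x\|,\qquad\|\nabla Q\|\le5\sqrt J,\qquad\|\nabla^2Q\|=O(J^2).\tag{12}$$

These bounds also hold for any subfamily that contains $0$.

*The pseudoconvex terms.* Fix $i$ and omit it from $b^i,\alpha^i,\xi^i$. The bump $\omega(t)=\chi(4t-1)-\chi(4t+1)$ takes values in $[0,1]$, equals $1$ at $0$, and vanishes for $|t|\ge\frac12$. For $s\in\mathbb R$ and $1\le j<J$, put $\tau_j=(s-j/J)/\lambda$ and

$$\begin{aligned}
W(x,\tau)&=h^{-2}\xi+\sigma\Big[1-\sum_{l}\omega(h^2J\tau-l)\,\alpha_l+Q(\pi,y)\Big],\\
\Gamma(b,s)&=h^{-8}\sum_{j=1}^{J-1}\sum_{d=0}^h\chi\big(2^d(s-j/J)\big)\,P(2h^5b_j-2d-2),\\
Y_j&=h^3(b_j-1)+h^2\big(2-\tau_j+W(x,\tau_j)\big)-r_j+s-\Gamma(\beta(j),s),\\
\Lambda_j&=\chi(\tau_j+2)\,P(h^4b_j-3)+\big[\chi(\tau_j-2)-\chi(\tau_j+2)\big]P(Y_j),\\
\Lambda(x,s)&=h^2P(\|x\|^2-h^2/2)-s-2h^2+\sum_j\Lambda_j+\Gamma(b,s).
\end{aligned}$$

We define $f_i(x)$ as the solution $s$ of $\Lambda(x,s)=0$. The term $\Lambda_j$ shapes $f_i$ near the level $j/J$. The term $\Gamma$ flattens $f_i$, one dyadic scale at a time, wherever $\Lambda_j$ varies rapidly.

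**Lemma 10.** *The function $f_i$ is well defined, and $\Lambda(x,s)\ge0$ exactly when $s\le f_i(x)$. It is $C^\infty$ and pseudoconvex. Moreover, $\|\nabla^2f_i\|\lesssim1$ everywhere, and $\|\nabla f_i\|\lesssim1$ on $B_h$.*

*Proof.* The terms $\Lambda_j$ and $\Gamma$ are nonnegative and vanish for $s\ge2$. If $\|x\|\ge h$, then $\Lambda>0$ for $s\le3$, so the unique zero is

$$f_i(x)=h^2(\|x\|^2-h^2/2)-2h^2.\tag{13}$$

Now let $\|x\|\le h$. The bumps in $W$ have disjoint interiors of their supports, so (12) gives

$$|W|,|\partial_\tau W|=O(1/h),\qquad\|\nabla_xW\|,\|\nabla_x\partial_\tau W\|=O(1),\qquad\|\nabla_x^2W\|,|\partial_\tau^2W|\lesssim J.\tag{14}$$

Also, $\Gamma(\beta(j),s)$ and its first two derivatives with respect to $\tau_j$ are $O(1)$. Hence, for $|\tau_j|\le3$, the function $Y_j$ decreases in $s$ and satisfies $Y_j\le h^3(b_j-1)+6h^2$. If $Y_j>-1$, this forces $b_j\ge\frac12$ and $Y_j\le h^4b_j-3$. Thus $P(Y_j)\le P(h^4b_j-3)$, and differentiation gives $\partial_s\Lambda_j\le0$. For $|\tau_j|\ge3$, this derivative is zero.

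Every summand of $\Gamma$ is also nonincreasing in $s$, so $D:=-\partial_s\Lambda\ge1$. This gives existence, uniqueness, and the sign property. Smoothness follows from the implicit function theorem, with $\nabla f_i=\nabla_x\Lambda/D$.

For each $s$, $\Lambda(\cdot,s)$ is convex on the whole space. If $\langle\nabla f_i(x),x'-x\rangle\ge0$, it follows that $\Lambda(x',f_i(x))\ge0$, that is, $f_i(x')\ge f_i(x)$. So $f_i$ is pseudoconvex.

For the derivative bounds, we show that on $B_h$

$$\|\nabla_x\Lambda\|\lesssim1,\qquad\|\nabla_x^2\Lambda\|,\ \|\nabla_x\partial_s\Lambda\|\lesssim D,\qquad|\partial_s^2\Lambda|\lesssim D^3.\tag{15}$$

Only indices $j$ with $b_j>1/(2h^5)$ contribute, and there are at most $4h^{12}$ of them. It therefore suffices to check each summand. The first three terms of $\Lambda$ are immediate.

Consider summand $(j,d)$ of $\Gamma$. Its pure $x$-derivatives of order at most two are $\lesssim1$, its mixed derivative is $\lesssim2^d$, and its second $s$-derivative is $\lesssim4^d$. The last two vanish unless $|2^d(s-j/J)|<1$ and $2h^5b_j-2d-2>-1$. In that case, if $d\ge1$, summand $(j,d-1)$ contributes at least $h^{-8}2^{d-2}$ to $D$. For $d=0$, use $D\ge1$.

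For $\Lambda_j$, (14) bounds the four quantities in (15) by $1$, $J$, $J$, and $J^3$, up to powers of $h$. If $|\tau_j|\ge3$ or $h^4b_j\le2$, all four are $\lesssim1$. Otherwise, summand $(j,h)$ of $\Gamma$ gives $D\ge h^{-8}J/2$. This proves (15).

Consequently $\|\nabla f_i\|\lesssim1/D$. The identity

$$D\,\nabla^2f_i=\nabla_x^2\Lambda+(\nabla_x\partial_s\Lambda)\nabla f_i^T+\nabla f_i(\nabla_x\partial_s\Lambda)^T+(\partial_s^2\Lambda)\nabla f_i\nabla f_i^T$$

now gives $\|\nabla^2f_i\|\lesssim1$ on $B_h$, and (13) gives it elsewhere. □

**Lemma 11.** *We have $F^*=0$. Every $x\in X$ with $F(x)<\lambda\sigma/4$ satisfies $\pi_{p^*}>3/4$.*

*Proof.* Write $p^*=(j_i;l_i)$ and take $x=(z_{p^*},-J^{-1/2}\sum_tv_{p^*,t})$. All pieces $\ell_{p,t}$ are at most $-1/J$, so $Q=0$. For $\tau=h^{-2}l_i/J$ and $s=j_i/J+\lambda\tau$, we have $W=\tau$, $\Lambda_{j_i}=Y_{j_i}$, and $\sum_{j\ne j_i}\Lambda_j=r_{j_i}$. Thus $\Lambda=0$ and $f_i(x)=s$, which gives $F(x)=0$.

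Now let $x\in X$ be arbitrary. Draw $(\mathsf j_i;\mathsf l_i)_{i\le k}$ from $\mathcal P$ with distribution $\pi$. Then $b^i=\mathbb E\,\beta(\mathsf j_i)$, and $\alpha^i$ is the law of $\mathsf l_i$.

Let $0\le a<J$ and $s\le(a+1)/J-3\lambda$. Then $\Lambda_j=P(h^4b_j^i-3)$ for all $j>a$. Keeping the indices with $a\in V_j$ and using $P(t)\ge t$, we obtain

$$\sum_{j>a}\Lambda_j\ge h^4\Pr(\mathsf j_i>a)+r_a-4h\Pr(\mathsf j_i\ne a).\tag{16}$$

Let $a_i$ be the largest $a\in\{1,\dots,J-1\}$ with $f_i(x)\ge a/J-3\lambda$, or $0$ if there is none. Put $q_i=\Pr(\mathsf j_i>a_i)$ and $q=\sum_iq_i$. If $a_i=J-1$, then $q_i=0$. Otherwise, (16) at $s=f_i(x)$ gives $0\ge h^4q_i-4h-1-2h^2$.

So $q_i\le3h^{-2}$ and $q<1$. Some outcome therefore has $\mathsf j_i\le a_i$ for all $i$, whence $a_i\ge1$ and $\sum_ia_i\ge J-1$.

*Case 1: $\sum_ia_i\ge J$.* Then $F(x)\ge1/J-4k\lambda\ge\lambda$.

*Case 2: $\sum_ia_i=J-1$.* With probability at least $1-q$, we have $\mathsf j_i=a_i$ for all $i$. Hence $b^i\ge(1-q)\beta(a_i)$ coordinatewise. In each coordinate, $\Gamma$ is nondecreasing and $(1/h)$-Lipschitz, so $\Gamma(b^i,s)\ge\Gamma(\beta(a_i),s)-q$.

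For $s=a_i/J+\lambda\tau$ with $|\tau|\le1$, we have $\Lambda_{a_i}\ge Y_{a_i}$. Together with (16), this gives

$$\Lambda(x,s)\ge h^4q_i-2h^3q+h^2(w_i-\tau),\qquad w_i:=h^{-2}\xi^i+\sigma\big(1-\max_l\alpha_l^i+Q\big).$$

The choice $\tau=w_i+h(3kq_i-2q)$ is $O(1/h)$ and makes the right side nonnegative. Thus $f_i(x)\ge a_i/J+\lambda\tau$. Summing over $i$ and using the union bound,

$$F(x)\ge\lambda\Big[khq+\sigma\sum_i\big(1-\max_l\alpha_l^i\big)+k\sigma Q\Big]\ge\lambda\sigma\big(1-\max_p\pi_p+Q\big).$$

In both cases $F(x)\ge0$. If $F(x)<\lambda\sigma/4$, then $Q<\frac14$ and $\pi_p>\frac34$ for some $p$. For $p\ne p^*$, this would contradict $Q\ge4\pi_p-2>1$. □

**Theorem 12.** *Fix $k\ge1$. There is a constant $C$ such that the following hold whenever $\kappa=LR^2/\varepsilon$ is sufficiently large.*

*(i) There are a dimension $n$ and a function $g$ satisfying (A2), affine on its domain, with the following property. For every randomized algorithm making at most $\kappa^k/\log^C\kappa$ queries, there are $C^\infty$ functions satisfying (A1) on which it finds an $\varepsilon$-global minimizer with probability less than $1/2$.*

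*(ii) For $k\ge2$, the same holds with an indicator $g$ and at most $\kappa^{k-1/2}/\log^C\kappa$ queries.*

*Proof.* Choose $p^*$ and the orthonormal family $(v_{p,t})$ independently and uniformly. Consider an algorithm making at most $NJ/(160h^2)$ queries. By (13), queries with $\|x\|\ge h$ reveal nothing, so we disregard them.

We define an *ideal run* that does not involve $p^*$. Each $p$ has a counter $t_p$, initially $0$. At a query, increase by one every counter with $t_p<J$ and $\pi_p>\frac14$. Then answer with $Q$ formed from $0$ and the *released* pieces $\ell_{p,t}$, $t\le t_p$. In this run, $\ell_{p,J}=4\pi_p-2$ is available for every $p$.

A query increases at most $16h^2$ counters, so at most $N/10$ counters ever reach $J$. The counter of $p^*$ therefore reaches $J$ with probability at most $1/10$.

Before a query, condition on the algorithm's random seed and the released vectors. The query is then fixed, and each unreleased $v_{p,t}$ is uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E\langle v_{p,t},y\rangle^2\le h^2/(n'-NJ)$. For sufficiently large $n'$, Markov's inequality and a union bound show that, with probability at least $9/10$,

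$$|3\sqrt J\,\langle v_{p,t},y\rangle|\le\frac1{4J}\tag{17}$$

at every query, for every vector not released before that query.

Suppose (17) holds and $t_{p^*}$ stays below $J$. Then all released pieces belong to the true $Q$. Consider a piece $\ell_{p,t}$ that remains unreleased at a query. If $\pi_p\le\frac14$, it is at most $-3/(4J)$. If $\pi_p>\frac14$, it is at least $1/(2J)$ below the piece of $p$ just released. Both margins exceed $3\mu$. By Lemma 3, the ideal and true functions agree near the query, so by induction the two runs coincide.

The ideal output is independent of $p^*$. It lies in $X$ with $\pi_{p^*}>\frac34$ with probability at most $1/N$. By Lemma 11, the true output has error below $\lambda\sigma/4$ with probability at most $\frac15+\frac1N<\frac12$. By averaging, this also holds for some fixed choice of the hidden data.

By Lemma 10, there is $C_1$ such that $h^{-C_1}f_i(h\,\cdot)$ and $h^{-C_1}g(h\,\cdot)$ satisfy (A1) and (A2) with $L=R=1$. Choose the largest $h$ with $h^{-C_1}\lambda\sigma/4>\varepsilon$. Then $h=O(\log(1/\varepsilon))$ and $1/\varepsilon\lesssim J^2$. Since $NJ\ge J^{2k}/C$, (i) follows.

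For (ii), restrict $\mathcal P$ by the further condition $\sum_il_i=J$. All the arguments remain valid. Now $g$ is constant on $X$, and that constant can be dropped. We have $N=\binom{J-2}{k-1}\binom{J-1}{k-1}$, so $NJ\ge J^{2k-1}/C$. □

## 5. Consequences for the Hot-Pressing Models

Problem (24) of [1] is the case $k=1$, with $f_1=\Theta$ and

$$g(x)=\gamma\|x\|_1+\sigma|e^Tx|+\iota_{\mathcal F}(x)$$

in the notation of that paper. If $\nabla\Theta$ is Lipschitz on $\mathbb R^n$, Theorem 9 solves it globally with $O(\kappa\log^6\kappa)$ queries, for all weights $\gamma,\sigma\ge0$. Problem (23) of [1] combines three quality indexes over a box. If its three terms satisfy (A1), it can be solved with $O(\kappa^{5/2}\log^6\kappa)$ queries.

Pseudoconvexity has to be checked term by term. The negative of a Gaussian kernel expansion is generally not pseudoconvex. If the coefficients are nonnegative, Theorem 9 applies with one term per kernel, but expansions with coefficients of both signs are not covered in general. The bounds count exact queries only, and between queries the network solves convex subproblems built from $g$. We report no numerical experiments and do not determine the optimal powers of $\log\kappa$.
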